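# A sharp smoothing threshold for discrete-time consensus on spheres over directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on the unit sphere in $\mathbb R^d$ that repeatedly normalize a weighted average of their neighbors' states are consistently seen to reach consensus in random experiments. For directed graphs, however, consensus can fail on an open set, and the guarantees valid for all weights cover only about $2d$ randomly placed agents. In this paper, we show that failure is always fragile in high dimension. Take any strongly connected network and any initial configuration, and add to all states one common random vector of length $C/d$. Then consensus occurs with probability exponentially close to one, provided the number of agents and the bit length of the weights are at most $e^{cd}$. The order $1/d$ is optimal. As a consequence, uniformly random initial states reach consensus with high probability on all such networks with up to $cd^2$ agents. A bias of order $1/d$ in the initial distribution extends this to exponentially many agents. The convergence time exceeds the mixing time of the linear algorithm by a factor of order at most $d\log d$.

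## 1 Introduction

A basic way for agents to agree on a direction is to average the directions of their neighbors and normalize the result. For symmetric weights this is a gradient method, and for $d\ge3$ it reaches consensus from almost all initial states on every connected graph. This was shown in continuous time by Markdahl et al. (2018), and a discrete-time counterpart is due to Thunberg and Sidorenko (2026).

Much less is known for directed graphs, where no potential function is available. Sidorenko and Thunberg (2026a) proved that consensus occurs if and only if $v(X_0)X_0\ne0$, where $v(X_0)$ is a positive vector determined by the whole trajectory. Having observed consensus in all of $10^8$ random experiments, they conjectured that this condition holds almost everywhere. They later found attracting rotations for $d=2,3$ (Sidorenko and Thunberg, 2026b). The conjecture is therefore false, but the question behind it remains: in what sense is consensus typical on an arbitrary directed network?

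To our knowledge, only two sufficient conditions valid for all weights are known: the initial states lie in a half-space, or they are linearly independent (Sidorenko and Thunberg, 2026a, Corollary 2). For $n$ uniformly random states, the second requires $n\le d$, and the first is exponentially unlikely once $n/d$ exceeds $2$ by a fixed amount (Wendel, 1962). Small perturbations do not help either. The $2d$ points $\pm e_k$ must be moved a distance of at least $1/\sqrt d$ before they fit in a half-space.

The main contribution of this paper is a sharp answer in the sense of smoothed analysis (Spielman and Teng, 2004). A common random perturbation of length $C/d$ leads to consensus from every configuration, on every directed network of subexponential description length (Theorem 1). A perturbation of length $c/d$ does not, already for $O(d^2)$ agents (Theorem 2). Thus the largest ball of initial states on which such a network can fail has radius of order exactly $1/d$. For uniformly random initial states, the admissible number of agents rises from order $d$ to order $d^2$ (Corollary 1).

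The proof bounds the gain that the normalizations accumulate. As long as this gain is below $cd$, each state responds to a common shift almost as a dilation. Shifts that produce a large gain can then be mapped injectively onto a set of exponentially larger volume, so they are exponentially rare.

Several ingredients have precedents. A common perturbation direction is used to test symmetric equilibria by Markdahl et al. (2018) and Criscitiello et al. (2024). Lifting consensus from the sphere to Euclidean space appears in Thunberg et al. (2018). Lemma 2 is a discrete relative of the maximum principle of Jäger and Kaul (1979) for harmonic maps.

Section 2 fixes notation, and Section 3 describes the algorithm and the problem. Section 4 studies how trajectories depend on the initial state and on time. Section 5 contains the main results, Section 6 constructs the network showing optimality, and Section 7 concludes.

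## 2 Preliminary notation and definitions

### 2.1 Vectors, matrices and graphs

Throughout, $n,d\ge2$. Vectors in $\mathbb R^d$ are rows, $|x|$ is the Euclidean norm, and $e_1,\dots,e_d$ is the standard basis. The $i$-th row of $X$ is $[X]_i$. Lists of $n$ scalars are columns, and $\mathbf 1$ is the column of ones. Inequalities are entrywise, as are products, quotients and absolute values of columns. The spectral, Frobenius and maximum row-sum norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

A nonnegative matrix $A=[a_{ij}]$ is a weight matrix for the directed graph with edges $\{(i,j):a_{ij}>0\}$. The *overlap* of a row-stochastic matrix $B$ is
$$\min_{i,j}\sum_k\min([B]_{ik},[B]_{jk}).$$
By Dobrushin's inequality, if the overlap is at least $\beta$, then the diameter of the rows of $BX$ is at most $1-\beta$ times that of the rows of $X$, in any norm. The *mixing time* $\tau$ of a row-stochastic matrix $A$ is the least positive integer for which $A^\tau$ has overlap at least $1/2$.

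### 2.2 Radial projection and random vectors

Let $\mathbb S(n,d)$ be the set of $n\times d$ matrices with rows on the unit sphere $\mathbb S^{d-1}$. The radial projection $P(x)=x/|x|$ acts on matrices row by row. For a unit vector $x$, put $\Pi_x=I-x^Tx$. Nonzero vectors satisfy
$$|x-y|^2=(|x|-|y|)^2+|x||y|\,|P(x)-P(y)|^2. \tag{1}$$

We write $\mathcal N_\sigma$ for the centered Gaussian law on $\mathbb R^d$ with covariance $\sigma^2I/d$, and $\varphi_\sigma$ for its density. A vector $g\sim\mathcal N_\sigma$ has length close to $\sigma$. We use the standard bounds
$$\Pr(|g|>2\sigma)\le e^{-d/2},\qquad \Pr(|z+g|\le s)\le(\sqrt e\,s/\sigma)^d\quad(z\in\mathbb R^d). \tag{2}$$

## 3 Algorithm and problem formulation

### 3.1 Algorithm

The states $x_i(t)=[X(t)]_i$ of $n$ agents evolve according to
$$X(t+1)=P(AX(t)),\qquad X(0)=X_0\in\mathbb S(n,d). \tag{3}$$

**Assumption 1.** *$A$ is a row-stochastic weight matrix for a strongly connected directed graph, and $a_{ii}>1/2$ for all $i$.*

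Scaling the rows of $A$ does not change (3). Hence this is exactly the assumption of Sidorenko and Thunberg (2026a) for the Euclidean sphere. It ensures that
$$r_i(t):=|[AX(t)]_i|\in(0,1].$$
If $\alpha$ is the smallest positive entry of $A$, then all entries of $A^n$ are at least $\alpha^n$. Therefore $\tau\le n\lceil\alpha^{-n}\rceil$, and
$$\log(2\tau)\le Cn\log(1/\alpha). \tag{4}$$

### 3.2 Problem formulation

*Asymptotic consensus* means that all $x_i(t)$ converge to one point. Write $X(t)=\tilde A(t)X_0$, where $\tilde A(0)=I$ and
$$\tilde A(t+1)=\operatorname{diag}(r(t))^{-1}A\tilde A(t).$$
Sidorenko and Thunberg (2026a, Proposition 3 and Theorem 1) show that the normalized rows of $\tilde A(t)$ converge to a common positive unit vector $v(X_0)$, and that consensus occurs if and only if $v(X_0)X_0\ne0$.

Suppose an adversary chooses $A$ and a configuration $Z$. A single vector $g\sim\mathcal N_\sigma$ is then drawn, and the algorithm starts from $P(Z+\mathbf 1g)$. The problem is to determine how large $\sigma$ must be for consensus to be likely.

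### 3.3 Connection to linear consensus

Let $X_0=P(Y)$, where $Y$ has nonzero rows $y_i$. Define the *gains* $h_i$ and the *lifted states* $p_i$ by
$$h_i(0)=\frac1{|y_i|},\qquad h_i(t+1)=\frac{[Ah(t)]_i}{r_i(t)},\qquad p_i(t)=\frac{x_i(t)}{h_i(t)}.$$
Then $p_i(0)=y_i$ and
$$p_i(t+1)=\sum_jq_{ij}(t)p_j(t),\qquad q_{ij}(t)=\frac{a_{ij}h_j(t)}{r_i(t)h_i(t+1)}. \tag{5}$$
The matrix $Q(t)=[q_{ij}(t)]$ is row-stochastic, so the convex hulls of the lifted states are nested. In particular, if all $|y_i|\le1$, then all gains are at least $1$.

**Definition 1.** *The trajectory is $K$-bounded up to time $T$ if $1\le h_i(t)\le K$ for all $i$ and $0\le t\le T$.*

**Lemma 1.** *If the trajectory is $K$-bounded up to time $T$, then for $s\le t\le T$,*
$$Q(t-1)\cdots Q(s)\ge\frac{A^{t-s}}K,\qquad |p_i(t)-p_j(t)|\le2\Big(1-\frac1{2K}\Big)^{\lfloor t/\tau\rfloor}. \tag{6}$$

**Proof:** Along each path in the matrix product, the gains in (5) telescope to a ratio that is at least $1/K$, and each factor $1/r_i$ is at least $1$. This gives the first inequality. A product of $\tau$ consecutive matrices $Q$ thus has overlap at least $1/(2K)$, and the initial diameter is at most $2$. ∎

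## 4 Preliminary results

Throughout this section, $A$ satisfies Assumption 1. Proposition 2 shows that the gain is unlikely to become large at a prescribed agent and time. Proposition 3 shows that only a few times need to be inspected.

### 4.1 Dependence on the initial state

**Lemma 2.** *Consider two trajectories, the second marked by tildes, and put*
$$\chi_i=\frac{|x_i-\tilde x_i|}{(h_i\tilde h_i)^{1/2}},\qquad \hat Q=\big[(q_{ij}\tilde q_{ij})^{1/2}\big].$$
*The row sums of $\hat Q(t)$ are at most $1$, and*
$$\chi_i(0)\le|y_i-\tilde y_i|,\qquad \chi(t+1)\le\hat Q(t)\chi(t).$$

**Proof:** The row sums are bounded by the Cauchy–Schwarz inequality. Identity (1) gives the bound at time $0$. It also gives
$$|x_i(t+1)-\tilde x_i(t+1)|\le(r_i(t)\tilde r_i(t))^{-1/2}\sum_ja_{ij}|x_j(t)-\tilde x_j(t)|.$$
Divide by $(h_i(t+1)\tilde h_i(t+1))^{1/2}$ and use (5). ∎

Now fix $Z\in\mathbb R^{n\times d}$ and let $Y=Z+\mathbf 1g$. Each $x_i(t)$ is smooth in $g$ wherever the rows of $Y$ are nonzero. Write its Jacobian, acting on row vectors, as $h_i(t)U_i(t)$. Differentiating (3) gives
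$$U_i(0)=\Pi_{x_i(0)},\qquad U_i(t+1)=\Big(\sum_jq_{ij}(t)U_j(t)\Big)\Pi_{x_i(t+1)}. \tag{7}$$
Consequently $\|U_i(t)\|_2\le1$ and $U_i(t)p_i(t)^T=0$.

The next estimate is the key to the paper. It is independent of $n$, $d$ and $t$.

**Proposition 1.** *If the trajectory is $K$-bounded up to time $T$, then*
$$\|I-U_i(t)\|_F^2\le20K\qquad\text{for all } i \text{ and } t\le T.$$

**Proof:** Fix $i$ and $t<T$. Abbreviate $x=x_i(t+1)$, $p=p_i(t+1)$, $q_j=q_{ij}(t)$, $p_j=p_j(t)$ and $U_j=U_j(t)$. Put
$$\bar U=\sum_jq_jU_j,\qquad s_j=\frac{|p_j-p|}{|p|},\qquad b_j=|x(U_j-\bar U)|\le2 .$$
Since $I-\bar U\Pi_x=(I-\bar U)\Pi_x+x^Tx$ is an orthogonal decomposition,
$$\|I-U_i(t+1)\|_F^2=\|I-\bar U\|_F^2+2x\bar Ux^T-|x\bar U^T|^2.$$
The variance identity gives
$$\|I-\bar U\|_F^2=\sum_jq_j\big(\|I-U_j\|_F^2-\|U_j-\bar U\|_F^2\big)\le\sum_jq_j\big(\|I-U_j\|_F^2-b_j^2\big).$$
Using $U_jp_j^T=0$ and $\sum_jq_j(p-p_j)=0$, we also have
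$$x\bar Ux^T=\frac1{|p|}\sum_jq_j\,x(U_j-\bar U)(p-p_j)^T\le\sum_jq_jb_js_j.$$
For $0\le b\le2$ we have $2bs-b^2\le\min(s^2,4s)$. Therefore
$$\|I-U_i(t+1)\|_F^2\le\sum_jq_j\Big(\|I-U_j\|_F^2+\min(s_j^2,4s_j)\Big). \tag{8}$$

We compensate for the last term with the potential $\psi(s)=2Ks-\log s$. Let $\rho_j=|p_j|/|p|$, and let $\phi_j$ be the angle between $p_j$ and $p$. By (5), $\sum_jq_j\rho_j\cos\phi_j=1$, so
$$\sum_jq_j(\rho_j-1)=\sum_jq_j\rho_j(1-\cos\phi_j)\ge0.$$
Since $K|p|\ge1$, it follows that
$$\begin{aligned}\sum_jq_j\psi(|p_j|)-\psi(|p|)&=2K|p|\sum_jq_j(\rho_j-1)-\sum_jq_j\log\rho_j\\&\ge\sum_jq_j\big[\rho_j(1-\cos\phi_j)+\rho_j-1-\log\rho_j\big].\end{aligned} \tag{9}$$
Now $\rho_j\le1+s_j$, and
$$\rho-1-\log\rho\ge\frac{(\rho-1)^2}{2\max(1,\rho)},\qquad s_j^2=(\rho_j-1)^2+2\rho_j(1-\cos\phi_j).$$
Hence the bracket in (9) is at least
$$\frac{s_j^2}{2(1+s_j)}\ge\frac1{10}\min(s_j^2,4s_j).$$

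By (8) and (9), the quantity
$$\max_i\Big(\|I-U_i(t)\|_F^2+10\,\psi(|p_i(t)|)\Big)$$
is nonincreasing for $t\le T$. Finally, $\|I-U_i(0)\|_F^2=1$, and $2\le\psi\le2K$ on $[1/K,1]$. ∎

Let $E_{i,t}$ be the set of $g$ for which the trajectory is $K$-bounded up to time $t$ and $h_i(t+1)\ge K/2$.

**Proposition 2.** *Suppose $1\le K\le d/2000$, $\sigma K\ge50$ and $g\sim\mathcal N_\sigma$. Then, for all $i$ and $t$,*
$$\Pr(E_{i,t})\le(1+\log_2K)\,e^{-d/10}.$$

**Proof:** Put $m(g)=[AX(t)]_i$ and $k(g)=[Ah(t)]_i$. On $E_{i,t}$ we have $1\le k\le K$. It suffices to show that
$$E=E_{i,t}\cap\{\kappa\le k<2\kappa\}$$
has probability at most $e^{-d/10}$ for each $\kappa\in\{1,2,4,\dots\}$. Consider the map
$$\Phi(g)=g+\frac{m(g)}{4\kappa}.$$

First, $\Phi$ is injective on $E$. Indeed, Lemma 2 and the Cauchy–Schwarz inequality give, for $g,\tilde g\in E$,
$$|m(g)-m(\tilde g)|\le\sum_ja_{ij}\big(h_j(t)\tilde h_j(t)\big)^{1/2}|g-\tilde g|\le2\kappa|g-\tilde g|.$$

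Second, $\Phi$ expands volume on $E$. Its Jacobian is $I+\beta\bar U$, where $\beta=k/(4\kappa)\in[1/4,1/2]$ and $\bar U=\sum_jq_{ij}(t)U_j(t)$. Proposition 1 and convexity give $\|I-\bar U\|_F\le\sqrt{20K}$. The matrices $V_s=(1-s)I+s\bar U$, $0\le s\le1$, have spectral norm at most $1$. Thus $\beta\|(I+\beta V_s)^{-1}\|_2\le1$, and
$$\begin{aligned}\log\det(I+\beta\bar U)&=d\log(1+\beta)+\int_0^1\beta\operatorname{tr}\big[(I+\beta V_s)^{-1}(\bar U-I)\big]\,ds\\&\ge d\log\tfrac54-\sqrt{20Kd}\ \ge\ 0.12\,d.\end{aligned}$$

Third, $\Phi$ moves points of $E$ very little. There $|m|=k/h_i(t+1)\le4\kappa/K$. Hence $|\Phi(g)-g|\le1/K\le\epsilon\sigma$, where $\epsilon=1/50$, and so
$$|g|^2\ge\frac{|\Phi(g)|^2}{1+\epsilon}-\epsilon\sigma^2.$$
With $\sigma'=\sigma\sqrt{1+\epsilon}$, this gives $\varphi_\sigma(g)\le e^{\epsilon d}\varphi_{\sigma'}(\Phi(g))$.

These three facts and the change-of-variables formula yield
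$$\Pr(E)\le e^{(0.02-0.12)d}\int_E\varphi_{\sigma'}(\Phi(g))\det D\Phi(g)\,dg\le e^{-d/10}.\qquad∎$$

### 4.2 Dependence on time

Even an unweighted directed graph can have a mixing time exponential in $n$. We therefore cannot sum Proposition 2 over all times, and show instead that the trajectory varies slowly on a logarithmic time scale.

We begin with the linear algorithm. The proof combines the polygon argument of Dmitriev and Dynkin (1946) with the standard use of Ritt's resolvent condition (Nagy and Zemánek, 1999).

**Lemma 3.** *For $k\ge1$, $\ \|A^{k+1}-A^k\|_\infty\le Cn^6/k$.*

**Proof:** We first show that
$$\|(\zeta I-A)^{-1}\|_\infty\le\frac{Cn^2}{|\zeta-1|}\qquad(|\zeta|>1). \tag{10}$$
Let $f\in\mathbb C^n$ satisfy $\|f\|_\infty=|f_j|=1$, and put $\eta=\|(\zeta I-A)f\|_\infty$. Then $\eta\ge|\zeta|-1$. Write $\omega=\zeta/|\zeta|=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, so that $\|(\omega I-A)f\|_\infty\le2\eta$. It suffices to prove $|\theta|\le Cn^2\eta$.

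Since $\|A-I/2\|_\infty=1/2$, we have $2\eta\ge|\omega-1/2|-1/2\ge c\theta^2$. This settles the case $|\theta|\ge\pi/(2n)$.

Suppose $0<|\theta|<\pi/(2n)$. The arguments of the entries of $f$ miss an open arc of length $2\pi/n$. Its midpoint $\nu$ on the unit circle satisfies $\operatorname{Re}(\bar\nu f)\le\cos(\pi/n)\mathbf 1$, and the same bound holds for every $A^lf$. Choose $0\le l\le2\pi/|\theta|$ such that $\omega^lf_j$ is within angle $\pi/(2n)$ of $\nu$. Then
$$\frac c{n^2}\le\cos\frac\pi{2n}-\cos\frac\pi n\le\|\omega^lf-A^lf\|_\infty\le2l\eta,$$
which proves (10).

By Cauchy's formula,
$$\binom{k+2}2A^k(A-I)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1+1/k}\zeta^{k+2}(\zeta I-A)^{-3}(A-I)\,d\zeta .$$
Since $(\zeta I-A)^{-1}(A-I)=(\zeta-1)(\zeta I-A)^{-1}-I$, the integrand has norm at most $Cn^6|\zeta-1|^{-2}$. The integral therefore has norm at most $Cn^6k$. ∎

**Proposition 3.** *Suppose the trajectory is $K$-bounded up to time $T$. Let $N$ be a positive integer, let $\delta=1/(4N^3n^6)$, and let $t\le T\le(1+\delta)t$. Then, for all $i$,*
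$$|x_i(T)-x_i(t)|+|h_i(T)-h_i(t)|\le CK^7/N.$$

**Proof:** We may assume $\ell=T-t\ge1$. Put $m=\lfloor t/(2N^2)\rfloor$ and $t_1=N^2m$. Then $m\ge Nn^6\ell$ and $2t_1\le t$. Tildes denote the trajectory advanced by $\ell$ steps. Define
$$W(k)=[X(k),\,h(k)],\qquad \Delta_i(k)=|[\tilde W(k)-W(k)]_i|,\qquad \lambda(k)=\mathbf 1-r(k)\ge0.$$
The rows of $W$ have norm at most $2K$, so $\Delta\le4K\mathbf 1$. For $s\le s'\le T$, the recursions for $X$ and $h$ give
$$W(s')=A^{s'-s}W(s)+\sum_{k=s}^{s'-1}A^{s'-1-k}\operatorname{diag}(\lambda(k))W(k+1). \tag{11}$$
The last column of (11) shows that
$$\sum_{k=0}^{s'-1}A^{s'-1-k}\lambda(k)\le K\mathbf 1. \tag{12}$$

*Step 1: $\Delta$ is small on average.* Let $s_j=s+jm$ for $0\le j\le N$, where $s_N\le t$. Express both $W(s_j)$ and $W(s_j+\ell)$ through $W(s_{j-1})$ by (11). Lemma 3 gives $\|A^{m+\ell}-A^m\|_\infty\le C/N$, so
$$A^{s_N-s_j}\Delta(s_j)\le\frac{CK}N\mathbf 1+2K\sum_{k=s_{j-1}}^{s_j-1}A^{s_N-1-k}\lambda(k)+2K\sum_{k=s_{j-1}}^{s_j+\ell-1}A^{s_N+\ell-1-k}\lambda(k).$$
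As $j$ varies, each $k$ occurs at most once in the first sum and at most twice in the second. By (12),
$$\frac1N\sum_{j=1}^NA^{s_N-s_j}\Delta(s_j)\le\frac{CK^2}N\mathbf 1. \tag{13}$$

*Step 2: a uniform bound.* Let $t_0\in\{0,t_1\}$ and $\beta\ge0$. Suppose columns $f(k)$, $t_0\le k\le t$, satisfy
$$0\le f(k)\le\Delta(k)+\beta\mathbf 1,\qquad f(k+1)\le B(k)f(k),$$
where $B$ is either $Q$ or the matrix $\hat Q$ of Lemma 2. We claim that
$$\|f(k)\|_\infty\le\beta+CK^2/N\qquad(t_0+t_1\le k\le t). \tag{14}$$
The norm $\|f(k)\|_\infty$ is nonincreasing. The telescoping in Lemma 1 also applies to $\hat Q$, so $B(s_N-1)\cdots B(s_j)\ge A^{s_N-s_j}/K$ in both cases. Splitting off this part of the product gives, for $s\ge t_0$,
$$f(s_N)\le\Big(1-\frac1K\Big)\|f(s)\|_\infty\mathbf 1+\frac1K\Big(\beta\mathbf 1+A^{s_N-s_j}\Delta(s_j)\Big).$$
Average over $j$ using (13), and iterate over $N$ consecutive intervals of length $Nm$. Since $4K(1-1/K)^N\le4K^2/N$, we obtain (14).

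*Step 3: the states.* Apply (14) to $f=\chi$ from Lemma 2, with $t_0=0$ and $\beta=0$. The rows $u_i(k)$ of $\tilde X(k)-X(k)$ then satisfy
$$u_*:=\max_{i,\ t_1\le k\le t}|u_i(k)|\le\min(2,\,CK^3/N). \tag{15}$$

*Step 4: the gains.* We omit the time argument $k$ and use a prime for time $k+1$. For a sequence of columns $\phi$ and $t_1\le s\le t$, put
$$\mathcal S[\phi](s)=\sum_{k=t_1}^{s-1}A^{s-1-k}\phi(k).$$
By (12), both $\mathcal S[\lambda]$ and $\mathcal S[\tilde\lambda]$ are at most $K\mathbf 1$.

Let $V_i(X)=\sum_ja_{ij}|x_j-[AX]_i|^2$. Then $V(X)=\mathbf 1-r^2\le2\lambda$. By (1),
$$V_i(\tilde X-X)\le\sum_ja_{ij}|u_j|^2-r_i\tilde r_i|u_i'|^2\le\sum_ja_{ij}|u_j|^2-|u_i'|^2+u_*^2(\lambda_i+\tilde\lambda_i).$$
The first two terms telescope under $\mathcal S$, so $\mathcal S[V(\tilde X-X)]\le3Ku_*^2\mathbf 1$.

Each $\sqrt{V_i}$ is a seminorm, and $r=Ah/h'\ge\mathbf 1/K$. Therefore
$$|r-\tilde r|\le K|V(\tilde X)-V(X)|\le K\Big(2\sqrt{V(X)V(\tilde X-X)}+V(\tilde X-X)\Big).$$
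The Cauchy–Schwarz inequality gives $\mathcal S[|r-\tilde r|]\le CK^2u_*\mathbf 1$. By (15), the sequence $\xi=\mathcal S[(r-\tilde r)\tilde h']$ thus satisfies
$$\Xi:=\max_{t_1\le k\le t}\|\xi(k)\|_\infty\le CK^6/N.$$

Put $w=\tilde h-h-\xi$. From $rh'=Ah$, $\tilde r\tilde h'=A\tilde h$ and $\xi'=A\xi+(r-\tilde r)\tilde h'$, we get $rw'=Aw+\lambda\xi'$. Hence
$$r\,(|w'|+\Xi\mathbf 1)\le A(|w|+\Xi\mathbf 1).$$
This says that $f=(|w|+\Xi\mathbf 1)/h$ satisfies $f'\le Qf$. Moreover, $f\le\Delta+2\Xi\mathbf 1$. Applying (14) with $t_0=t_1$ gives
$$\|\tilde h(t)-h(t)\|_\infty\le K\|f(t)\|_\infty\le CK^7/N.$$
Together with (15), this proves the proposition. ∎

## 5 Main results

The failure probabilities are expressed through
$$\varepsilon=n^7\log(2\tau)\,e^{-d/11}.$$
By (4), $\varepsilon$ is exponentially small in $d$ whenever $n$ and $\log(1/\alpha)$ are at most $e^{cd}$. This places no restriction on the structure of the graph. Let $C_0=3\cdot10^5$.

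**Theorem 1.** *Suppose $A$ satisfies Assumption 1 and the rows of $Z\in\mathbb R^{n\times d}$ have norm at most $1$. Let $C_0/d\le\sigma\le1$, let $g\sim\mathcal N_\sigma$, and let $X(t)$ be given by (3) with $X_0=P(Z+\mathbf 1g)$. With probability at least $1-C\varepsilon$, there is asymptotic consensus, and furthermore:*

1. *$|v(X_0)X_0|\ge1/d$;*
2. *$|x_i(t)-x_j(t)|\le d\exp(-\lfloor t/\tau\rfloor/d)$ for all $i,j,t$.*

**Proof:** Take $Y=(Z+\mathbf 1g)/3$ and $K=d/2000$. The shift $g/3$ has law $\mathcal N_{\sigma/3}$, and $\sigma K/3\ge50$, so Proposition 2 applies. By (2), the trajectory is $K$-bounded up to time $0$, except with probability at most $e^{-d/2}+n(\sqrt e/50)^d$.

Choose $N=\lceil CK^8\rceil$ so that the bound in Proposition 3 is at most $1/(2K)$, and let $\delta$ be as in that proposition. Put $T_*=\tau\lceil4K^2\rceil$ and
$$\mathcal T=\{0,T_*\}\cup\big\{\lceil(1+\delta)^l\rceil:\ l=0,1,\dots,\ (1+\delta)^l\le T_*\big\}.$$
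This deterministic set has at most $Cn^6K^{25}\log(2\tau)$ elements.

Suppose the trajectory is $K$-bounded up to time $T$, but $h_i(T+1)>K$ for some $i$. We show that $E_{i,t}$ occurs for some $t\in\mathcal T$.

If $T\ge T_*$, then by (6) the lifted states at time $T_*$ have diameter at most $2e^{-2K}\le1/K$. Their convex hull contains both $p_i(T_*+1)$ and $p_i(T+1)$. Since $|p_i(T+1)|<1/K$, we get $|p_i(T_*+1)|\le2/K$. Thus $E_{i,T_*}$ occurs.

If $T<T_*$, there is $t\in\mathcal T$ with $t\le T\le(1+\delta)t$. We have $|[AX(T)]_i|<[Ah(T)]_i/K$, so Proposition 3 gives
$$|[AX(t)]_i|\le\frac{[Ah(t)]_i}K+\frac1K\le\frac{2[Ah(t)]_i}K.$$
Thus $E_{i,t}$ occurs.

Sum Proposition 2 over $i$ and $t\in\mathcal T$, and use $K^{26}e^{-d/10}\le Ce^{-d/11}$. With probability at least $1-C\varepsilon$, the trajectory is $K$-bounded for all time.

On this event, Lemma 1 and the nesting of the convex hulls show that all $p_i(t)$ converge to one point $p_\infty$, with $|p_\infty|\ge1/K$. Hence all $x_i(t)$ converge to $P(p_\infty)$. By (1), $|x_i-x_j|\le K|p_i-p_j|$, so (6) gives item 2. Finally, $h(t)=\tilde A(t)h(0)$, whence
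$$p_\infty=\frac{v(X_0)X_0}{v(X_0)h(0)}.$$
The denominator is at least $1$, which gives item 1. ∎

The theorem has the following consequences for deterministic and for independent initial states.

**Corollary 1.** *Suppose $A$ satisfies Assumption 1.*

1. *If $\varepsilon\le c$, then every $Z\in\mathbb S(n,d)$ is within row-wise distance $4C_0/d$ of an initial state that reaches consensus.*
2. *If $n\le(d/(2C_0))^2$ and the $x_i(0)$ are independent and uniform on $\mathbb S^{d-1}$, then the conclusions of Theorem 1 hold with probability at least $1-C\varepsilon$.*
3. *Let $x_i(0)=P(\xi_i+\mu e_1)$, where the $\xi_i\sim\mathcal N_{1/2}$ are independent and $C_0/d\le\mu\le1$. Then consensus occurs with probability at least $1-Cn^{1/4}\sqrt\varepsilon$.*

**Proof:**

(1) The claim is trivial if $d<C_0$. Otherwise take $\sigma=C_0/d$. By Theorem 1 and (2), some $g$ with $|g|\le2\sigma$ leads to consensus. For a unit vector $z$, we have $|P(z+g)-z|\le2|g|$.

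(2) Write $x_i(0)=P(\xi_i)$ with independent $\xi_i\sim\mathcal N_{1/2}$. Their mean $g$ has law $\mathcal N_\sigma$ with $\sigma=1/(2\sqrt n)\ge C_0/d$. It is independent of the vectors $z_i=\xi_i-g$. By (2), all $|z_i|\le1$ except with probability $ne^{-d/2}$. Apply Theorem 1 conditionally on the $z_i$.

(3) Let $f(\mu)$ be the failure probability. By rotation invariance, it is unchanged when $e_1$ is replaced by another unit vector. Theorem 1, applied conditionally on the $\xi_i$, therefore gives $\mathbb Ef(|g|)\le C\varepsilon$ for $g\sim\mathcal N_\mu$.

The density of the chi distribution with $d$ degrees of freedom is at least $c$ on $[\sqrt d-1,\sqrt d+1]$. So $|g|$ is within $\mu/\sqrt{nd}$ of $\mu$ with probability at least $c/\sqrt n$. Hence some $\mu'$ in this range has $f(\mu')\le C\sqrt n\,\varepsilon$.

The likelihood ratio between the Gaussian samples with biases $\mu$ and $\mu'$ has second moment $\exp(4nd(\mu-\mu')^2)\le e^4$. By the Cauchy–Schwarz inequality, $f(\mu)\le e^2\sqrt{f(\mu')}$. ∎

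For $\mu=C_0/d$, the law of each initial state in item 3 is within total variation distance $O(d^{-1/2})$ of the uniform law. Nevertheless, it yields consensus on networks with up to $e^{cd}$ agents.

Lemmas 1 and 2 and Propositions 1 and 2 do not use that the weights are constant. Consider any prescribed sequence of row-stochastic matrices with diagonal entries above $1/2$, such that every product of $\tau$ consecutive ones has overlap at least $1/2$. Summing Proposition 2 over all $t\le T_*$ gives consensus and item 2 of Theorem 1, with failure probability at most $Cn\tau e^{-d/11}$.

The second main result shows that the order $1/d$ cannot be improved.

**Theorem 2.** *For every $d\ge2$, there are $n\le Cd^2$, a matrix $A$ satisfying Assumption 1 with $\log(1/\alpha)\le Cd^2$, and $Z\in\mathbb S(n,d)$ such that consensus fails for every $X_0\in\mathbb S(n,d)$ with*
$$\max_i|[X_0-Z]_i|\le c/d.$$

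For these networks, $\varepsilon$ is exponentially small in $d$. Thus a common random shift leads to consensus with probability tending to $1$ when $\sigma=C_0/d$, and with probability tending to $0$ when $\sigma=c/(4d)$.

## 6 An extremal network

This section proves Theorem 2. The network has $2d$ *anchors*, with states $b_k$ near $e_k$ for $k=\pm1,\dots,\pm d$, where $e_{-k}=-e_k$. Four chains of agents measure the mean of the anchors, reverse its sign, and feed it back.

Let $\theta>0$ be a small absolute constant, fixed at the end, and put
$$\Gamma=d/\theta,\qquad \rho=\theta/\Gamma=\theta^2/d.$$
Until then, all constants are independent of both $d$ and $\theta$. The anchors are *admissible* if $|b_k-e_k|\le\rho$ for all $k$.

### 6.1 Reversing signs with positive weights

We use the known fact that attraction toward a fixed vector generates Möbius transformations of the sphere; see Lipton et al. (2021).

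**Lemma 4.** *Let $R$ be diagonal, with $2\lfloor d/2\rfloor$ entries equal to $-1$ and any remaining entry equal to $1$. There are $L\le Cd/\rho$ and $\epsilon_1,\dots,\epsilon_L\in[c\rho,\rho]$, independent of $R$, and indices $k_1,\dots,k_L$ with the following property. Put*
$$\phi_l(x)=P(x+\epsilon_lb_{k_l}),\qquad G=\phi_L\circ\dots\circ\phi_1.$$
*Along every smooth motion of $x\in\mathbb S^{d-1}$ and of admissible anchors,*
$$G=xR+O(\theta^2),\qquad \dot G=\dot xR+O\Big(\theta^2|\dot x|+d\max_k|\dot b_k|\Big). \tag{16}$$

**Proof:** A Lorentz matrix $\Lambda\in SO^+(1,d)$ defines a map $M_\Lambda$ of the sphere by requiring that $(1,x)\Lambda$ be proportional to $(1,M_\Lambda(x))$. If $\|\Lambda\|_2\le C$, then $\|\Lambda^{-1}\|_2\le C$. In that case $M_\Lambda$ and its inverse are quotients of affine maps with denominators bounded below on a fixed neighborhood of the sphere. Their first two derivatives are therefore bounded independently of $d$.

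Let
$$B_k=\begin{pmatrix}0&e_k\\ e_k^T&0\end{pmatrix}.$$
The maps $M_{\exp(sB_k)}$ form the flow of $\dot x=e_k\Pi_x$. The matrices $B_1,B_2$ generate the Lie algebra of $SO^+(1,2)$, so their one-parameter groups generate this connected group. The half-turn of the $(e_1,e_2)$-plane is therefore a finite product of factors $\exp(sB_k)$ with $s>0$ and $k\in\{\pm1,\pm2\}$.

Fix one such factorization, and use it in $\lfloor d/2\rfloor$ coordinate planes to factor $R$. Split each factor evenly into steps of length between $c\rho$ and $\rho$. This gives
$$\operatorname{diag}(1,R)=\exp(\epsilon_1B_{k_1})\cdots\exp(\epsilon_LB_{k_L}),\qquad \sum_l\epsilon_l\le Cd.$$
Every partial product is a rotation times a part of one half-turn, so it has norm at most $C$. Let $M_l$ be the map of the $l$-th partial product. Then $M_0=\mathrm{id}$ and $M_L(x)=xR$.

Both $\phi_l$ and $M_{\exp(\epsilon_lB_{k_l})}$ equal $x+\epsilon_le_{k_l}\Pi_x$ up to $O(\epsilon_l\rho)$, in value and in tangential derivative. Hence
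$$\psi_l=M_l^{-1}\circ\phi_l\circ M_{l-1}$$
differs from the identity by $O(\epsilon_l\rho)$ in the same sense. Its derivative with respect to the anchor is $O(\epsilon_l)$. Since $G=M_L\circ\psi_L\circ\dots\circ\psi_1$ and $\sum_l\epsilon_l\rho\le C\theta^2$, the chain rule gives (16). ∎

### 6.2 Proof of Theorem 2

*The network.* For $\kappa\in\{\pm1,\pm2\}$, let $R_\kappa$ be diagonal, with entry $(-1)^{d-1}$ in position $|\kappa|$ and $-1$ elsewhere. Let $G_\kappa$ and $k_{\kappa,l}$ be given by Lemma 4. Chain $\kappa$ consists of agents $x_{\kappa,0},\dots,x_{\kappa,L}$ with inputs
$$m_{\kappa,0}=b_\kappa+\frac\Gamma{2d}\sum_kb_k,\qquad m_{\kappa,l}=x_{\kappa,l-1}+\epsilon_lb_{k_{\kappa,l}}\quad(l\ge1).$$
All anchors receive the same input $u=\sum_\kappa x_{\kappa,L}$. With a prime denoting the next time, the updates are
$$x_{\kappa,l}'=P(x_{\kappa,l}+\eta_lm_{\kappa,l}),\qquad b_k'=P(b_k+\eta u),$$
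where
$$\eta_l=\frac{32^{\,l-L-1}}\Gamma,\qquad \eta=\frac{\theta^2\eta_0}{2^L\Gamma}.$$
The graph is strongly connected, and each self-weight exceeds the sum of the other weights in its row. After normalization of the rows, Assumption 1 holds. Once $\theta$ is fixed, both $n=2d+4(L+1)$ and $\log(1/\alpha)$ are $O(d^2)$.

Define $Z$ by $b_k=e_k$ and, successively along each chain, $x_{\kappa,l}=P(m_{\kappa,l})$. Let $X_0$ be within row-wise distance $\theta^2/\Gamma=\theta^3/d$ of $Z$.

*Two error quantities.* Let $\delta_{\kappa,l}$ be the angle between $x_{\kappa,l}$ and $m_{\kappa,l}$, and let $D$ be the largest of these angles. Let
$$F=\sum_\kappa G_\kappa\big(P(m_{\kappa,0})\big).$$
This function of the anchors is the value that $u$ takes when $D=0$. Each $\phi_l$ is $2$-Lipschitz in angle, so
$$|u-F|\le C2^LD. \tag{17}$$
Initially $D(0)\le C\theta^2$. Also $|F(0)|\le C\theta^2$, by (16) and $\sum_\kappa e_\kappa R_\kappa=0$.

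We prove by induction that, at all times,
$$D\le1,\qquad \max_k|b_k-e_k|\le\rho/2. \tag{18}$$
Consider a time at which (18) holds. The anchors remain admissible along the paths $P(b_k+su)$, $0\le s\le\eta$, and all chain inputs have norm in $[1/2,2]$.

*Change of $D$.* Agent $(\kappa,l)$ moves along the arc toward $P(m_{\kappa,l})$, through an angle between $\eta_l\delta_{\kappa,l}/4$ and $2\eta_l\delta_{\kappa,l}$. Its input direction moves by at most $4\eta_{l-1}\delta_{\kappa,l-1}+C\Gamma\eta|u|$, where the first term is absent for $l=0$. Since $4\eta_{l-1}=\eta_l/8$,
$$D'\le(1-\eta_0/8)D+C\Gamma\eta|u|. \tag{19}$$

*Change of $F$.* Along the anchor paths, $\dot b_k=u\Pi_{e_k}+O(\theta|u|)$. The mean of the matrices $\Pi_{e_k}$ is $(1-1/d)I$, and $m_{\kappa,0}=e_\kappa+O(\theta)$. The velocity of $P(m_{\kappa,0})$ is therefore
$$\Gamma(1-1/d)\,u\Pi_{e_\kappa}+O(\theta\Gamma|u|).$$
We have $\Pi_{e_\kappa}R_\kappa=-\Pi_{e_\kappa}$ and $d=\theta\Gamma$. Integrating (16) gives
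$$F'=F-\Gamma\eta\,uS+O(\theta\Gamma\eta|u|),\qquad S=2(1-1/d)(\Pi_{e_1}+\Pi_{e_2}).$$
The symmetric matrix $S$ has its eigenvalues in $[1,4]$. By (17), for small $\theta$,
$$|F'|\le(1-\Gamma\eta/2)|F|+C\Gamma\eta2^LD. \tag{20}$$

*The induction step.* Suppose (18) holds for $t\le T$, and put $\Sigma=\Gamma\eta\sum_{t\le T}|u(t)|$. Summing (19) gives
$$\sum_{t\le T}D(t)\le\frac{C(1+\Sigma)}{\eta_0}.$$
Summing (20), and using (17) and the choice of $\eta$, we obtain
$$\Sigma\le2|F(0)|+C\Gamma\eta2^L\sum_{t\le T}D(t)\le C\theta^2(1+\Sigma).$$
For small $\theta$, it follows that $\Sigma\le C\theta^2$. Hence
$$D(T+1)\le D(0)+C\Sigma\le C\theta^2,\qquad |b_k(T+1)-e_k|\le\frac{\theta^2+C\Sigma}\Gamma\le C\theta\rho.$$
Fix $\theta$ so small that these bounds imply (18) at time $T+1$.

Thus $b_1$ and $b_{-1}$ stay near the antipodal points $e_1$ and $-e_1$ forever, and consensus does not occur. ∎

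## 7 Conclusions

Almost-global consensus on the sphere fails for directed graphs, but in high dimension a quantitative form of it survives. On every strongly connected network of subexponential description length, a common random shift of length $C/d$ takes any configuration to consensus with high probability, and the order $1/d$ is optimal. Uniformly random initial states suffice for up to $cd^2$ agents.

The results are asymptotic. The constants have not been optimized and give no information in small dimensions. A linear change of coordinates carries the results to ellipsoids centered at the origin, while other star boundaries are not covered. It remains open whether the range $n\le cd^2$ can be enlarged for exactly uniform initial states.
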